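\documentclass[11pt]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{examples}[theorem]{Examples}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\lambda}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\tlo}{\underline{\tau}}
\newcommand{\thi}{\overline{\tau}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

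\begin{document}

\title[ADMM with random step sizes]{Alternating direction method of multipliers
with random step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard convergence theorems for the alternating direction method of
multipliers (ADMM) with variable step sizes require the step sizes to be monotone
or to have summable increments. This article shows that it suffices to impose
these conditions on a conditional mean~$\sigma_j$ of the step sizes~$\tau_j$. The
step sizes themselves may fluctuate randomly without any decay, as long as the
conditional second moments of $\tau_j/\sigma_j$ and $\sigma_j/\tau_j$ are at
most~$2$. We prove an energy estimate, which for deterministic step sizes is that
of Bartels and Milicevic, together with almost sure termination and weak
convergence. The constant is optimal: for independent, identically distributed
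step sizes with a symmetrically distributed logarithm, the method converges almost
surely for all convex problems with a saddle-point if and only if the moment bound
holds.
\end{abstract}

\maketitle

\section{Introduction}

Splitting methods are a standard tool in nonsmooth convex minimization. Their
performance depends on a step size for which a good value is rarely known in
advance, so that it is often changed during the iteration. Here we ask which
changes are safe for the alternating direction method of multipliers (ADMM) of
Glowinski and Marroco~\cite{gm:75} and Gabay and Mercier~\cite{gm:76}.

The method applies to problems
\[
\inf_{u\in X} I(u),\qquad I(u)=F(Bu)+G(u),
\]
with convex functionals $F$, $G$ and a linear operator~$B$. Its $j$-th step
minimizes the augmented Lagrangian
\[
\cL_\tau(u,p;\la)=F(p)+G(u)+(\la,Bu-p)+\frac{\tau}{2}\|Bu-p\|^2
\]
with $\tau=\tau_j$ first in~$p$ and then in~$u$, and concludes with an update
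of~$\la$.

Monotone step sizes were analyzed by He and Yang in~\cite{hy:98} and by
Kontogiorgis and Meyer in~\cite{km:98}. In~\cite[Thm.~3.7]{bm:17}, Bartels and
Milicevic prove an energy estimate in Hilbert spaces for non-increasing step sizes
with a positive lower bound and deduce that the method terminates. He, Yang and
Wang allow in~\cite{hyw:00} for changes in both directions if these are summable.
Lorenz and Tran-Dinh prove in~\cite[Thm.~3.1]{lt:19} the weak convergence of the
underlying Douglas--Rachford iteration for step sizes in a compact subinterval of
$(0,\infty)$ with $\sum_j|\tau_{j+1}-\tau_j|<\infty$, and Atenas, Bauschke, Dao and
Tam treat further splitting methods under an equivalent condition
in~\cite{abdt:25}. All these conditions force the step sizes to have a limit.
Recently, Xiao and Razaviyayn admitted non-summable changes
in~\cite[Thm.~1]{xr:26}. They assume that the iterates are bounded and show that
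the smallest residual among the first $J$ steps tends to zero if the variation of
$\log\tau_j$ over these steps is $o(J)$. None of these results applies if, e.g.,
a coin decides in every step between two step sizes, however close they are.

In this paper we allow $\tau_j$ to be drawn from a distribution that may depend on
the whole past of the iteration. With the conditional expectation $\E_{j-1}$ given
this past we set
\begin{equation}\label{eq:sigma M}
\sigma_j=\Bigl(\frac{\E_{j-1}[\tau_j]}{\E_{j-1}[1/\tau_j]}\Bigr)^{1/2},\qquad
M_j=\max\Bigl\{\E_{j-1}\Bigl[\frac{\tau_j^2}{\sigma_j^2}\Bigr],\,
\E_{j-1}\Bigl[\frac{\sigma_j^2}{\tau_j^2}\Bigr]\Bigr\}.
\end{equation}
Deterministic rules are the special case $\sigma_j=\tau_j$, $M_j=1$. Our results
are the following.
\begin{enumerate}
\item If $M_j\le2$, then monotonicity or summability of the increments is needed
only for~$\sigma_j$. The energy estimate of~\cite{bm:17} extends to an estimate in
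expectation, and almost surely the method terminates and converges weakly
(Theorem~\ref{thm:conv}). Neither smoothness, strong convexity nor boundedness of
the iterates is assumed, and the variation of the step sizes may grow linearly.
\item The constant $2$ is optimal. For independent, identically distributed step
sizes with a symmetrically distributed logarithm, the bound is necessary and
sufficient for almost sure convergence on all problems (Corollary~\ref{cor:iff}).
For a fair coin, the two step sizes may differ precisely by a factor of at most
$2+\sqrt3$.
\item The convergence theorem cannot be obtained from any criterion for individual
sequences of step sizes that guarantees convergence for all data. Almost every
realization of non-constant, independent, identically distributed step sizes leads
to divergence for suitable data chosen afterwards (Theorem~\ref{thm:div}).
\end{enumerate}

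As in~\cite{xr:26}, we measure errors with a reference step size instead of the
current one. The main new ingredient is a comparison of the iterate computed with
one step size and the iterate that a smaller step size would have produced from the
same state. The convexity of~$F$ relates the two, and for a suitable coupling of
the two step sizes all indefinite terms in the energy balance cancel. Random step
sizes have been used by Altschuler and Parrilo in~\cite{ap:24} to accelerate
gradient descent for separable problems. Our subject is stability, and we make no
claim about acceleration.

Section~\ref{sec:prelim} fixes the notation and provides the coupling. The
convergence theorem and convergence rates are proved in Section~\ref{sec:admm}.
Section~\ref{sec:sharp} contains the counterexamples and the resulting
characterization, and Section~\ref{sec:conclusion} lists what remains open. A limit
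theorem needed for the counterexamples is proved in Appendix~\ref{apdx:clt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $X$ and $Y$ are separable real Hilbert spaces, and $(\cdot,\cdot)$ and
$\|\cdot\|$ are the inner product and the norm of~$Y$. The adjoint of a bounded
linear operator $B:X\to Y$ is~$B'$. We write $\Delta a^j=a^j-a^{j-1}$ for backward
differences and $a_+=\max\{a,0\}$. We fix an interval $T=[\tlo,\thi]$ with
$0<\tlo\le\thi<\infty$. The letter $c$ stands for positive constants that depend
only on $\tlo$ and~$\thi$.

\subsection{Random step sizes}

For a probability measure $\nu$ on $T$ we define the \emph{effective step size}
$\sigma\in T$ and the moments $M^\pm$ by
\begin{equation}\label{eq:balance}
\int t\,\nu(\dd t)=\sigma^2\int\frac1t\,\nu(\dd t),\qquad
M^\pm=\int\Bigl(\frac t\sigma\Bigr)^{\pm2}\nu(\dd t),
\end{equation}
and we set $M=\max\{M^+,M^-\}$. The functions $t/\sigma$ and $\sigma/t$ have the
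same mean and their sum is at least~$2$. Hence this mean is at least~$1$, and
$M^\pm\ge1$.

The step sizes $(\tau_j)_{j\ge1}$ are random variables with values in~$T$. We
denote by $\E_{j-1}$ the conditional expectation and by $\nu_j$ the conditional
distribution of~$\tau_j$ given $\tau_1,\dots,\tau_{j-1}$. The quantities
in~\eqref{eq:sigma M} are the values of $\sigma$ and $M$ for~$\nu_j$. They are
functions of $\tau_1,\dots,\tau_{j-1}$.

\begin{lemma}[Ordered coupling]\label{lemma:coupling}
For every probability measure $\nu$ on $T$ there is a nonnegative measure $\pi$ on
$\{(t,t')\in T^2: t'\le t\}$ with first marginal $t\,\nu(\dd t)$ and second marginal
$(\sigma^2/t')\,\nu(\dd t')$ such that
\begin{equation}\label{eq:coupling}
\int\Bigl(\frac{\|e(t)\|^2}{t}+\frac{\|e(t')\|^2}{t'}
-\frac2t\bigl(e(t),e(t')\bigr)\Bigr)\dd\pi
\ge c_0(M-1)\int\|e\|^2\,\dd\nu
\end{equation}
for all continuous $e:T\to Y$. The constant $c_0>0$ depends only on $\tlo$
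and~$\thi$.
\end{lemma}

\begin{proof}
Let $h=(\int t^{-1}\nu(\dd t))^{-1}\in T$ and
$k(t)=\int\min\{t/y,y/t\}\,\nu(\dd y)$. With the Dirac measure $\delta_t$ we define
\[
\pi(\dd t,\dd t')=h\Bigl(\frac{t}{t'}-\frac{t'}{t}\Bigr)_+\nu(\dd t)\,\nu(\dd t')
+h\,k(t)\,\nu(\dd t)\,\delta_t(\dd t').
\]
Since $(a-b)_++\min\{a,b\}=a$, the marginals have the densities
$h\int(t/y)\,\nu(\dd y)=t$ and $h\int(y/t')\,\nu(\dd y)=\sigma^2/t'$ with respect
to~$\nu$.

For $t'\le t$, Young's inequality bounds the integrand in~\eqref{eq:coupling} from
below by
\[
\bigl(1-\sqrt{t'/t}\,\bigr)\Bigl(\frac{\|e(t)\|^2}{t}+\frac{\|e(t')\|^2}{t'}\Bigr)\ge0.
\]
We drop the diagonal part of~$\pi$ and use that both $1-\sqrt{t'/t}$ and
$t/t'-t'/t$ are at least $c(t-t')$. By symmetry, the left-hand side
of~\eqref{eq:coupling} is then at least
\[
c\iint_{T^2}(t-t')^2\|e(t)\|^2\,\nu(\dd t')\,\nu(\dd t)
\ge c\operatorname{Var}(\nu)\int\|e\|^2\,\dd\nu.
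\]
Finally, $M-1\le M^++M^--2$. The right-hand side is the variance of the Lipschitz
function $t/\sigma-\sigma/t$ and is thus bounded by $c\operatorname{Var}(\nu)$.
\end{proof}

\section{Alternating direction method of multipliers}\label{sec:admm}

\subsection{Minimization problem and algorithm}

Let $F:Y\to\R\cup\{+\infty\}$ and $G:X\to\R\cup\{+\infty\}$ be proper, convex and
lower semicontinuous, and let $B:X\to Y$ be bounded and linear. A triple
$(u,p;\la)$ is a saddle-point of $\cL_\tau$ if and only if
\[
p=Bu,\qquad \la\in\partial F(p),\qquad -B'\la\in\partial G(u).
\]
In this case $u$ minimizes~$I$.

\begin{assumption}\label{ass:sp}
The functional $\cL_\tau$ has a saddle-point, and $\cL_t(\cdot,q;\mu)$ has a
minimizer for all $t\in T$ and $q,\mu\in Y$.
\end{assumption}

The second condition only ensures that the algorithm can be carried out.
Following~\cite{bm:17}, we describe possible strong convexity by a functional
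$\varrho_F\ge0$ with $F(q')\ge F(q)+(\mu,q'-q)+\varrho_F(q',q)$ for
$\mu\in\partial F(q)$, and we set
$\widehat\varrho_F(q,q')=\varrho_F(q,q')+\varrho_F(q',q)$. The functionals
$\varrho_G$ and $\widehat\varrho_G$ are defined in the same way. All of them may
vanish.

\begin{algorithm}[Random-ADMM]\label{alg:admm}
Let $(u^0,\la^0)\in X\times Y$ and $\varepsilon_{stop}>0$ be given. For
$j=1,2,\dots$ carry out the following steps.\\
(1) Draw $\tau_j\in T$ according to $\nu_j$.\\
(2) Let $p^j$ minimize $\cL_{\tau_j}(u^{j-1},\cdot\,;\la^{j-1})$.\\
(3) Let $u^j$ minimize $\cL_{\tau_j}(\cdot,p^j;\la^{j-1})$.\\
(4) Set $\la^j=\la^{j-1}+\tau_j(Bu^j-p^j)$.\\
(5) Terminate if
$R_j=\bigl(\|\Delta\la^j\|^2+\tau_j^2\|B\Delta u^j\|^2\bigr)^{1/2}\le\varepsilon_{stop}$.
\end{algorithm}

The problem and the initial values are not random. In the analysis we omit step~(5)
and consider the infinite sequence of iterates. For $j\ge1$ we abbreviate
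\[
r^j=Bu^j-p^j,\qquad s^j=\tau_jB\Delta u^j,\qquad \tl^j=\la^j-s^j,
\]
so that $\Delta\la^j=\tau_jr^j$ and $R_j^2=\tau_j^2\|r^j\|^2+\|s^j\|^2$. For $j\ge2$
we set $e^j=\tau_j\Delta r^j-\Delta s^j$. Then
\begin{equation}\label{eq:increments}
\begin{aligned}
\Delta\tl^j&=\tau_jr^j-\Delta s^j=\tau_jr^{j-1}+e^j,\\
\tau_j\Delta p^j&=s^j-\tau_j\Delta r^j=s^{j-1}-e^j.
\end{aligned}
\end{equation}
The next lemma collects standard facts. It involves the functional
\[
H(q)=\sup_{\mu\in Y}\,\bigl\{-(\mu,q)-G^*(-B'\mu)\bigr\},
\]
where $G^*$ is the convex conjugate of~$G$.

\begin{lemma}[Optimality and reduction]\label{lemma:opt}
For $j\ge1$ we have
\begin{equation}\label{eq:opt}
\tl^j\in\partial F(p^j),\qquad -B'\la^j\in\partial G(u^j).
\end{equation}
The triples $(Bu^j,p^j,\la^j)$ are the iterates of Algorithm~\ref{alg:admm} for the
data $(F,H,\id_Y)$ in place of $(F,G,B)$, and these data satisfy
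Assumption~\ref{ass:sp}. The quantities $p^j$, $Bu^j$, $\la^j$, $F(p^j)$ and
$G(u^j)$ are continuous functions of $(\tau_1,\dots,\tau_j)\in T^j$.
\end{lemma}

\begin{proof}
The inclusions are the optimality conditions of steps~(2) and~(3). The
Fenchel--Young inequality gives $H\circ B\le G$. If $-B'\mu\in\partial G(v)$, then
$H(q)\ge G(v)-(\mu,q-Bv)$ for all~$q$, so that $H(Bv)=G(v)$ and
$-\mu\in\partial H(Bv)$. Hence $H$ is proper, convex and lower semicontinuous, every
saddle-point $(u,p;\la)$ yields a saddle-point $(p,p;\la)$ for the reduced data, and
\[
p^j=\prox_{F/\tau_j}(Bu^{j-1}+\la^{j-1}/\tau_j),\qquad
Bu^j=\prox_{H/\tau_j}(p^j-\la^{j-1}/\tau_j).
\]
Proximal maps are jointly continuous in their argument and their positive
parameter. The continuity of the function values follows from
$|F(q)-F(q')|\le\max\{\|\mu\|,\|\mu'\|\}\|q-q'\|$ for $\mu\in\partial F(q)$,
$\mu'\in\partial F(q')$ and the same estimate for~$H$.
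\end{proof}

In particular, for each fixed~$j$ the random variables in the estimates below are
measurable and bounded, no matter which minimizer is selected in step~(3).

\subsection{Energy estimate and convergence}

We fix a saddle-point $(u,p;\la)$ and write $\delta_\la^j=\la-\la^j$ and
$\delta_u^j=u-u^j$. Distances and residuals are measured with the effective step
size, i.e., by
\[
D_j^2=\|\delta_\la^j\|^2+\sigma_j^2\|B\delta_u^j\|^2,\qquad
S_j^2=\sigma_j^2\|r^j\|^2+\|s^j\|^2.
\]
Note that $(\tlo/\thi)S_j\le R_j\le(\thi/\tlo)S_j$. For $j\ge2$ we set
\[
C_j=(\tl^j-\la,p^j-p)-(\la^j-\la,B(u^j-u))-(r^j,s^j).
\]
By~\eqref{eq:opt} and $(r^j,s^j)=(\Delta\la^j,B\Delta u^j)$ we have
\begin{equation}\label{eq:C}
C_j\ge\widehat\varrho_F(p,p^j)+\widehat\varrho_G(u,u^j)
+\widehat\varrho_G(u^{j-1},u^j)\ge0.
\end{equation}
Finally, we need the weights
\[
\theta_j=\min\{\tau_j,\sigma_j^2/\tau_j\},\qquad
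w_j=\prod_{i=2}^j\min\{1,\sigma_{i-1}^2/\sigma_i^2\}.
\]
If the effective step sizes are non-increasing, then $w_j=1$ for all~$j$.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass:sp} hold and suppose that almost surely $M_j\le2$ for all
$j\ge2$. Then we have for every $J\ge1$ that
\begin{multline}\label{eq:energy}
\E\Bigl[w_J(D_J^2+S_J^2)+\sum_{j=2}^J\bigl(2w_j\theta_jC_j
+(2-M_j)w_{j-1}S_{j-1}^2\bigr)\Bigr]\\
\le\E\bigl[D_1^2+S_1^2\bigr].
\end{multline}
If in addition $\sum_j(\sigma_{j+1}-\sigma_j)_+<\infty$ almost surely, then the
following statements hold almost surely.
\begin{enumerate}
\item[(i)] We have $R_j\to0$, so that Algorithm~\ref{alg:admm} terminates.
\item[(ii)] We have $\sum_jC_j<\infty$ and $F(p^j)+G(u^j)\to\min I$.
\item[(iii)] The sequence $(Bu^j,p^j,\la^j)$ converges weakly to a limit
$(p^*,p^*,\la^*)$. The triple $(u,p;\la^*)$ is a saddle-point, and every weak
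accumulation point $u^*$ of $(u^j)$ minimizes $I$ and satisfies $Bu^*=p^*$.
\end{enumerate}
\end{theorem}

We prepare the proof with three auxiliary results. With
$\Phi_j=F(p^j)+G(u^j)-I(u)$ we define
\begin{align*}
\Lambda_j&=\Phi_j+(\la^j,r^j), & P_j&=\Phi_j+(\la,r^j),\\
\tL_j&=\Phi_j+(\tl^j,r^j), & Q_j&=-\tL_j-(s^j,B(u^j-u)).
\end{align*}
Using $p=Bu$ we can write
\begin{align*}
P_j&=\bigl[F(p^j)-F(p)-(\la,p^j-p)\bigr]+\bigl[G(u^j)-G(u)+(\la,B(u^j-u))\bigr],\\
Q_j&=\bigl[F(p)-F(p^j)-(\tl^j,p-p^j)\bigr]+\bigl[G(u)-G(u^j)+(\la^j,B(u-u^j))\bigr],
\end{align*}
so that $P_j,Q_j\ge0$. For $j\ge2$, the Bregman distances
\begin{align*}
f_j^+&=\Delta F(p^j)-(\tl^{j-1},\Delta p^j), &
f_j^-&=-\Delta F(p^j)+(\tl^j,\Delta p^j),\\
g_j^+&=\Delta G(u^j)+(\la^{j-1},B\Delta u^j), &
g_j^-&=-\Delta G(u^j)-(\la^j,B\Delta u^j)
\end{align*}
are nonnegative by~\eqref{eq:opt}, and we have
\begin{equation}\label{eq:split}
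g_j^++g_j^-=-(r^j,s^j),\qquad C_j=P_j+Q_j+g_j^++g_j^-.
\end{equation}
The following identities treat the two parts of $D_j^2$ separately.

\begin{lemma}[Energy identities]\label{lemma:identities}
For $j\ge2$ we have
\begin{multline}\label{eq:dual}
\|\delta_\la^j\|^2+\|s^j\|^2+2\tau_j(P_j+g_j^-+f_j^-)\\
=\|\delta_\la^{j-1}\|^2+2\tau_j\Lambda_{j-1}+\tau_j^2\|r^{j-1}\|^2-\|s^{j-1}-e^j\|^2
\end{multline}
and
\begin{multline}\label{eq:primal}
\|B\delta_u^j\|^2+\|r^j\|^2+\frac{2}{\tau_j}(Q_j+g_j^++f_j^+)\\
=\|B\delta_u^{j-1}\|^2-\frac{2}{\tau_j}\tL_{j-1}+\frac{1}{\tau_j^2}\|s^{j-1}\|^2
-\Bigl\|r^{j-1}+\frac{e^j}{\tau_j}\Bigr\|^2.
\end{multline}
\end{lemma}

\begin{proof}
We write $\tau=\tau_j$. The definitions of $f_j^\pm$ and $g_j^\pm$ and the relation
$\Delta r^j=B\Delta u^j-\Delta p^j$ give the two expressions
\begin{align*}
\Delta\Phi_j&=-(\la^j,\Delta r^j)-(s^j,\Delta p^j)-f_j^--g_j^-,\\
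\Delta\Phi_j&=-(\tl^{j-1},\Delta r^j)-\tau^{-1}(s^{j-1},s^j)+f_j^++g_j^+.
\end{align*}
They imply that
\begin{align*}
\Delta\Lambda_j&=\tau(r^j,r^{j-1})-(s^j,\Delta p^j)-f_j^--g_j^-,\\
\Delta\tL_j&=(\Delta\tl^j,r^j)-\tau^{-1}(s^{j-1},s^j)+f_j^++g_j^+.
\end{align*}
Since $(\la^j-\la,r^j)=\Lambda_j-P_j$, we obtain
\begin{align*}
\Delta\|\delta_\la^j\|^2&=2\tau(\Lambda_j-P_j)-\tau^2\|r^j\|^2\\
&=2\tau(\Lambda_{j-1}-P_j-f_j^--g_j^-)+\tau^2\|r^{j-1}\|^2\\
&\qquad-\|\tau\Delta r^j\|^2-2(s^j,\tau\Delta p^j).
\end{align*}
By~\eqref{eq:increments} we have $\tau\Delta r^j=s^j-\tau\Delta p^j$, and the last
line equals $-\|s^j\|^2-\|s^{j-1}-e^j\|^2$. This proves~\eqref{eq:dual}. In the same
way,
\begin{align*}
\Delta\|B\delta_u^j\|^2&=-2\tau^{-1}(\tL_j+Q_j)-\tau^{-2}\|s^j\|^2\\
&=-2\tau^{-1}(\tL_{j-1}+Q_j+f_j^++g_j^+)+\tau^{-2}\|s^{j-1}\|^2\\
&\qquad-\tau^{-2}\bigl(\|\Delta s^j\|^2+2(\Delta\tl^j,\tau r^j)\bigr).
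\end{align*}
Here $\Delta s^j=\tau r^j-\Delta\tl^j$, and the last line equals
$-\|r^j\|^2-\|r^{j-1}+e^j/\tau\|^2$.
\end{proof}

The next estimate is the core of the proof. It holds for all values of~$M_j$.

\begin{proposition}[One step]\label{prop:step}
For $j\ge2$ we have
\begin{multline*}
\E_{j-1}\bigl[D_j^2+S_j^2+2\theta_jC_j+c_0(M_j-1)\|e^j\|^2\bigr]\\
\le\max\{1,\sigma_j^2/\sigma_{j-1}^2\}\bigl(D_{j-1}^2+(M_j-1)S_{j-1}^2\bigr).
\end{multline*}
\end{proposition}

\begin{proof}
We fix $\tau_1,\dots,\tau_{j-1}$ and write $\nu=\nu_j$, $\sigma=\sigma_j$,
$r=r^{j-1}$ and $s=s^{j-1}$. The outcome of step~$j$ is a continuous function of the
value $t\in T$ of~$\tau_j$. We accordingly write $p(t)$, $\tl(t)$, $e(t)$ and
$f^\pm(t)$ for $p^j$, $\tl^j$, $e^j$ and $f_j^\pm$. The operator $\E_{j-1}$ is the
integral with respect to~$\nu$.

We add $\sigma^2$ times~\eqref{eq:primal} to~\eqref{eq:dual} and integrate.
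By~\eqref{eq:balance} and $\Lambda_{j-1}-\tL_{j-1}=(r,s)$, the terms containing
$\Lambda_{j-1}$ and $\tL_{j-1}$ add up to $2(r,s)\int t\,\nu(\dd t)$.
With~\eqref{eq:split} we find that
\begin{multline}\label{eq:averaged}
\E_{j-1}\bigl[D_j^2+S_j^2+2\theta_jC_j\bigr]+K\\
\le\|\delta_\la^{j-1}\|^2+\sigma^2\|B\delta_u^{j-1}\|^2
+M_j\bigl(\sigma^2\|r\|^2+\|s\|^2\bigr),
\end{multline}
where
\begin{align*}
K&=\int\Bigl(\frac1t\|s-e(t)\|^2+2f^-(t)-2(r,s)\Bigr)\,t\,\nu(\dd t)\\
&\qquad+\int\Bigl(\frac1{t'}\|t'r+e(t')\|^2+2f^+(t')\Bigr)\frac{\sigma^2}{t'}\,\nu(\dd t').
\end{align*}
With the measure $\pi$ of Lemma~\ref{lemma:coupling} this becomes
\begin{multline}\label{eq:K}
K=\int\Bigl(\frac1t\|s-e(t)\|^2+\frac1{t'}\|t'r+e(t')\|^2\\
+2\bigl(f^-(t)+f^+(t')\bigr)-2(r,s)\Bigr)\dd\pi.
\end{multline}

We now compare the outcomes of the two step sizes $t$ and~$t'$. Since
$\tl(t)\in\partial F(p(t))$, we have $F(p(t'))-F(p(t))\ge(\tl(t),p(t')-p(t))$.
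Together with~\eqref{eq:increments} this gives
\[
f^-(t)+f^+(t')\ge\bigl(\tl(t)-\tl^{j-1},p(t')-p^{j-1}\bigr)
=\frac1{t'}\bigl(tr+e(t),s-e(t')\bigr).
\]
The left-hand side is nonnegative. For $t'\le t$ it follows that
\[
f^-(t)+f^+(t')\ge\frac{t'}{t}\bigl(f^-(t)+f^+(t')\bigr)
\ge\frac1t\bigl(tr+e(t),s-e(t')\bigr).
\]
We insert this bound in~\eqref{eq:K} and expand. The terms containing $(r,s)$,
$(s,e(t))$ and $(r,e(t'))$ cancel, and we are left with
\[
K\ge\int\Bigl(\frac{\|s\|^2}{t}+t'\|r\|^2+\frac{\|e(t)\|^2}{t}
+\frac{\|e(t')\|^2}{t'}-\frac2t\bigl(e(t),e(t')\bigr)\Bigr)\dd\pi.
\]
Since $\int t^{-1}\dd\pi=1$ and $\int t'\,\dd\pi=\sigma^2$,
estimate~\eqref{eq:coupling} yields
\[
K\ge\|s\|^2+\sigma^2\|r\|^2+c_0(M_j-1)\,\E_{j-1}\bigl[\|e^j\|^2\bigr].
\]
We use this in~\eqref{eq:averaged}. As $M_j\ge1$, replacing $\sigma$ by
$\sigma_{j-1}$ on the resulting right-hand side costs at most the factor
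$\max\{1,\sigma_j^2/\sigma_{j-1}^2\}$.
\end{proof}

In the limiting case $M_j=2$ the sum in~\eqref{eq:energy} does not contain the
residuals. We then rely on the following deterministic criterion.

\begin{lemma}[Vanishing residuals]\label{lemma:residual}
Consider any sequence of step sizes in~$T$. If $(Bu^j,\la^j)$ is bounded,
$e^j\to0$ and $(r^j,s^j)\to0$, then $r^j\to0$ and $s^j\to0$.
\end{lemma}

\begin{proof}
The sequences $(r^j)$ and $(s^j)$ are bounded, and $g_j^\pm\to0$
by~\eqref{eq:split}. The two subgradient inequalities for $G$ between $u^{j-1}$ and
$u^{j+1}$ read
\[
\frac{\tau_j}{\tau_{j+1}}(r^j,s^{j+1})\le g_j^++g_{j+1}^+,\qquad
\frac{\tau_{j+1}}{\tau_j}(r^{j+1},s^j)\le g_j^-+g_{j+1}^-.
\]
Thus the positive parts of $(r^j,s^{j+1})$ and $(r^{j+1},s^j)$ tend to zero. On the
other hand, the monotonicity of $\partial F$ and~\eqref{eq:increments} show that
\[
0\le(\tl^{j+2}-\tl^j,p^{j+2}-p^j)
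=\frac{\tau_{j+1}}{\tau_{j+2}}(r^j,s^{j+1})
+\frac{\tau_{j+2}}{\tau_{j+1}}(r^{j+1},s^j)+o(1).
\]
Hence both inner products tend to zero, and so does $(\Delta r^j,\Delta s^j)$.
Therefore
\[
\tau_j^2\|\Delta r^j\|^2+\|\Delta s^j\|^2
=\|e^j\|^2+2\tau_j(\Delta r^j,\Delta s^j)\to0.
\]
For fixed $k$ and $j\to\infty$ we deduce that
\[
\la^{j+k}-\la^j=r^j\sum_{i=1}^k\tau_{j+i}+o(1),\qquad
Bu^{j+k}-Bu^j=s^j\sum_{i=1}^k\frac1{\tau_{j+i}}+o(1).
\]
The left-hand sides are bounded uniformly in $j$ and~$k$. Thus
$\limsup_j(\|r^j\|+\|s^j\|)=\cO(1/k)$, and $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $W_j=w_j(D_j^2+S_j^2)$. The weight $w_j$ is a function of
$\tau_1,\dots,\tau_{j-1}$. Multiplying the estimate of Proposition~\ref{prop:step}
by $w_j$ therefore gives
\begin{multline}\label{eq:supermartingale}
\E_{j-1}\bigl[W_j+2w_j\theta_jC_j+c_0w_j(M_j-1)\|e^j\|^2\bigr]\\
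+(2-M_j)w_{j-1}S_{j-1}^2\le W_{j-1}.
\end{multline}
All terms are nonnegative because $1\le M_j\le2$. Taking expectations and summing
over $j=2,\dots,J$ proves~\eqref{eq:energy}.

By~\eqref{eq:supermartingale}, $(W_j)$ is a nonnegative supermartingale and hence
converges almost surely. Moreover, the sum over $j$ of the other terms
in~\eqref{eq:supermartingale} has a finite expectation. The additional hypothesis
and $\sigma_j\in T$ imply that $\sigma_j\to\sigma_\infty\in T$ and
$w_j\to w_\infty>0$. Thus, almost surely, $D_j^2+S_j^2$ converges and
\[
\sum_{j\ge2}\bigl(C_j+(M_j-1)\|e^j\|^2+(2-M_j)S_{j-1}^2\bigr)<\infty.
\]
The monotonicity of $\partial F$ and~\eqref{eq:increments} give
$(\tau_jr^{j-1}+e^j,s^{j-1}-e^j)\ge0$ and hence $\|e^j\|\le cS_{j-1}$. Writing
$1=(M_j-1)+(2-M_j)$ we conclude that $\sum_j\|e^j\|^2<\infty$.
By~\eqref{eq:split} we also have $(r^j,s^j)\to0$ and $P_j\to0$.
Lemma~\ref{lemma:residual} now proves~(i), and $\Phi_j=P_j-(\la,r^j)\to0$
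completes~(ii).

For~(iii) we follow the stochastic Fej\'er argument of Combettes and
Pesquet~\cite{cp:15}. Let
\[
Z=\{(q,\mu)\in Y\times Y:\ \mu\in\partial F(q),\ -\mu\in\partial H(q)\}.
\]
By Lemma~\ref{lemma:opt}, the results obtained so far apply to the data
$(F,H,\id_Y)$ and each point of a countable dense subset of~$Z$. Hence, outside a
single null set, $(Bu^j,\la^j)$ is bounded, $S_j\to0$, and
\[
\bigl(\|\la^j-\mu\|^2+\sigma_\infty^2\|Bu^j-q\|^2\bigr)^{1/2}
\]
converges for all $(q,\mu)$ in this subset. By density it converges for all
$(q,\mu)\in Z$. Let $(q,\mu)$ be a weak accumulation point of $(Bu^j,\la^j)$. For
all $q_1,q_2\in Y$ we have
\[
F(q_1)+H(q_2)\ge F(p^j)+H(Bu^j)+(\tl^j,q_1-p^j)-(\la^j,q_2-Bu^j).
\]
Since $r^j,s^j\to0$, we have $(\la^j,Bu^j)-(\tl^j,p^j)\to0$, and weak lower
semicontinuity gives
\[
F(q_1)+H(q_2)\ge F(q)+H(q)+(\mu,q_1-q_2).
\]
This means that $(q,\mu)\in Z$. Opial's lemma~\cite{opial:67} states that a sequence
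converges weakly if its distance to each point of a nonempty set converges and all
its weak accumulation points lie in that set. Thus
$(Bu^j,\la^j)\rightharpoonup(p^*,\la^*)\in Z$ and $p^j\rightharpoonup p^*$.

As a set of saddle-points, $Z$ is a Cartesian product, so that $(p,\la^*)\in Z$.
From $H\circ B\le G$ and $H(Bu)=G(u)$ we get $-B'\la^*\in\partial G(u)$, i.e.,
$(u,p;\la^*)$ is a saddle-point. The statement about $u^*$ follows from~(ii) and
weak lower semicontinuity.
\end{proof}

\begin{remarks}
(1) For deterministic step sizes we have $\sigma_j=\theta_j=\tau_j$, $M_j=1$ and
$S_j=R_j$. If they are non-increasing, then~\eqref{eq:energy} becomes
\[
\frac12D_J^2+\sum_{j=2}^J\Bigl(\tau_jC_j+\frac12R_j^2\Bigr)\le\frac12D_1^2.
\]
In view of~\eqref{eq:C} this is the estimate of~\cite[Thm.~3.7]{bm:17} with the same
constants. We start from the first iterate since $(u^0,\la^0)$ need not
satisfy~\eqref{eq:opt}. Deterministic step sizes with summable increments, as
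in~\cite{hyw:00,lt:19}, are included as well.\\
(2) The bounds $\tlo$ and $\thi$ do not enter~\eqref{eq:energy}, and their ratio is
not restricted. For $L\ge2$, let $\tau_j$ take each of the values $L\sigma$ and
$\sigma/L$ with probability $L^{-2}$ and the value $\sigma$ otherwise. Then
$M_j=2-2L^{-2}+L^{-4}<2$.\\
(3) The size of the fluctuations may be adapted to the iterates without any
summability. If $\tau_j=\sigma_j\kappa_j^{\pm1/2}$ with a sign chosen by a fair coin,
then $M_j=(\kappa_j+\kappa_j^{-1})/2$. Hence $\kappa_j$ may be any measurable
function of the past with values in $[1,2+\sqrt3]$.\\
(4) If $G$ is strongly convex, then~\eqref{eq:C} and~(ii) show that almost surely
$u^j\to u$ strongly in~$X$.
\end{remarks}

\subsection{Convergence rates}

If the moment bound holds with a margin, then the expected number of iterations
obeys the same bound as for monotone step sizes, up to a constant factor.

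\begin{corollary}[Sublinear convergence]\label{cor:rate}
Let Assumption~\ref{ass:sp} hold, let $(\sigma_j)$ be non-increasing, and let
$M_j\le\overline M$ with a constant $\overline M<2$. Then the first index
$N_\varepsilon$ with $S_j\le\varepsilon$ satisfies
\[
\E[N_\varepsilon]\le1+\frac{\E[D_1^2+S_1^2]}{(2-\overline M)\,\varepsilon^2}.
\]
Almost surely we have $\min_{j\le J}R_j^2=o(1/J)$, and the averages
$(\overline u^J,\overline p^J)$ of $(u^j,p^j)_{j=1,\dots,J}$ with weights
proportional to $\tau_j$ satisfy
\[
\|B\overline u^J-\overline p^J\|+|F(\overline p^J)+G(\overline u^J)-\min I|=\cO(1/J).
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:energy} we have
$(2-\overline M)\,\E\bigl[\sum_jS_j^2\bigr]\le\E[D_1^2+S_1^2]$. The first two claims
follow from $\varepsilon^2(N_\varepsilon-1)\le\sum_jS_j^2$ and
$\frac J2\min_{j\le J}S_j^2\le\sum_{j>J/2}S_j^2$. With $t_J=\tau_1+\dots+\tau_J$ we
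have $B\overline u^J-\overline p^J=(\la^J-\la^0)/t_J$ and, by convexity,
\[
0\le F(\overline p^J)+G(\overline u^J)-I(u)+(\la,B\overline u^J-\overline p^J)
\le\frac1{t_J}\sum_{j=1}^J\tau_jP_j.
\]
Almost surely $(\la^J)$ is bounded and $\sum_jP_j<\infty$, which gives the last
claim.
\end{proof}

Linear convergence holds under the conditions used by Deng and Yin in~\cite{dy:16}
for constant step sizes and in~\cite[Thm.~3.14]{bm:17} for non-increasing ones.

\begin{corollary}[Linear convergence]
In the situation of Corollary~\ref{cor:rate}, let $G$ be strongly convex with
Lipschitz continuous gradient, and let $\|B'\mu\|_X\ge\alpha_B\|\mu\|$ for all
$\mu\in Y$ with some $\alpha_B>0$. Then $\E[D_J^2+S_J^2]=\cO(\gamma^J)$ for some
$\gamma<1$.
\end{corollary}

\begin{proof}
Since $B'\delta_\la^j=\nabla G(u^j)-\nabla G(u)$, the distance $D_j$ is bounded by a
fixed multiple of $\|\delta_u^j\|_X$. By~\eqref{eq:C} there is thus a constant
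$\rho>0$ with $2\theta_jC_j\ge\rho D_j^2$. Proposition~\ref{prop:step} gives
\[
\E_{j-1}\bigl[(1+\rho)D_j^2+S_j^2\bigr]\le\gamma\bigl((1+\rho)D_{j-1}^2+S_{j-1}^2\bigr)
\]
with $\gamma=\max\{(1+\rho)^{-1},\overline M-1\}$.
\end{proof}

\section{Optimality of the moment bound}\label{sec:sharp}

In this section the step sizes are independent with a common distribution~$\nu$, so
that $\sigma_j=\sigma$ and $M_j=M$ are given by~\eqref{eq:balance}. We set
\[
\xi_j=\frac12\Bigl(\frac{\tau_j}{\sigma}+\frac{\sigma}{\tau_j}\Bigr),\qquad
\zeta_j=\frac12\Bigl(\frac{\tau_j}{\sigma}-\frac{\sigma}{\tau_j}\Bigr),\qquad
V=\frac{M^++M^--2}{4}.
\]
Then $\E[\zeta_j]=0$, $\E[\zeta_j^2]=V$ and $\xi_j^2=1+\zeta_j^2$. We have $V>0$
unless $\nu$ is a Dirac measure.

\subsection{Application to two lines}

Pairs of lines and their direct sums are standard test problems for splitting
methods, cf.~\cite{bbnpw:14,davis:16}. For $\eta>0$ let $X=Y=\R^2$ and $B=\id$, and
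let $F$ and $G$ be the indicator functionals of the lines $\R(1,\eta)$ and
$\R(1,0)$. The origin is the only saddle-point. If $u^{j-1}=(x_{j-1},0)$ and
$\la^{j-1}=(0,\sigma y_{j-1})$, then $p^j$ is the projection of
$u^{j-1}+\la^{j-1}/\tau_j$ onto the first line. We get $p^j=x_j(1,\eta)$,
$u^j=(x_j,0)$ and $\la^j=(0,\sigma y_j)$ with
\[
x_j=\frac{x_{j-1}+\eta(\sigma/\tau_j)\,y_{j-1}}{1+\eta^2},\qquad
y_j=\frac{y_{j-1}-\eta(\tau_j/\sigma)\,x_{j-1}}{1+\eta^2}.
\]
In terms of $z_j=x_j+iy_j$ this reads
\begin{equation}\label{eq:lines}
(1+\eta^2)z_j=z_{j-1}-i\eta\bigl(\xi_jz_{j-1}+\zeta_j\overline{z}_{j-1}\bigr).
\end{equation}
We have $D_j=\sigma|z_j|$ and $S_j=\eta D_j$, and~\eqref{eq:balance} gives
\begin{equation}\label{eq:mean square}
\E_{j-1}\bigl[|z_j|^2\bigr]
=\frac{(1+\eta^2M^+)x_{j-1}^2+(1+\eta^2M^-)y_{j-1}^2}{(1+\eta^2)^2}.
\end{equation}
If $M>2$ and $\eta^2<M-2$, then the expected energy increases from every nonzero
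state on one of the coordinate axes. If in addition $M^+=M^-$, then $\E[D_j^2]$ grows
exponentially for every $z_0\ne0$.

\subsection{Failure of almost sure convergence}

The growth of $\E[D_j^2]$ might be due to rare events only. To obtain divergence with
probability one we superpose many pairs of lines. Although they are driven by the
same step sizes, their energies are asymptotically independent.

\begin{theorem}[Divergence]\label{thm:div}
In each of the following cases there are indicator functionals $F$ and $G$ of closed
subspaces of $X=Y=\ell^2$ with trivial intersection such that the stated property
holds for $B=\id$.
\begin{enumerate}
\item[(i)] If $M^++M^->4$, then there are initial values for which $(u^j,\la^j)$ is
almost surely unbounded.
\item[(ii)] If $\nu$ is not a Dirac measure, then for alm<ALPHA_PLACEHOLDER/>ost every realization of
the step sizes there are initial values for which $(u^j,\la^j)$ is unbounded.
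\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_n(\eta)$ be the solution of~\eqref{eq:lines} with $z_0=1$. For distinct
$\omega_1,\dots,\omega_N>0$, Lemma~\ref{lemma:clt} shows that the variables
$|z_n(\omega_k/\sqrt n)|^2$ converge jointly in distribution to $\exp(\Gamma_k)$ as
$n\to\infty$. Here the $\Gamma_k$ are independent normal variables with means
$(V-1)\omega_k^2$ and variances $2V\omega_k^2$, so that
\[
\E[\exp(\Gamma_k)]=\exp\bigl((2V-1)\omega_k^2\bigr).
\]

(i) We have $V>1/2$. Given $m\ge1$, we choose $\omega>0$ with
$\exp((2V-1)\omega^2)\ge2\cdot8^m$ and take the $\omega_k$ in $[\omega,\omega+1]$.
The variables $\exp(\Gamma_k)$ then have means at least $2\cdot8^m$ and variances
that are bounded independently of $k$ and~$N$. By Chebyshev's inequality there is
$N=N_m$ such that their average exceeds $8^m$ with probability greater than
$1-2^{-m}$. The convergence in distribution provides an index $n_m$ and slopes
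$\eta_{m,k}>0$ with
\[
\Prob\Bigl(\frac1{N_m}\sum_{k=1}^{N_m}|z_{n_m}(\eta_{m,k})|^2>8^m\Bigr)>1-2^{-m}.
\]
We identify $\ell^2$ with the orthogonal sum of planes indexed by $(m,k)$, $m\ge1$,
$1\le k\le N_m$. Let $F$ and $G$ be the indicator functionals of the closed
orthogonal sums of the lines $\R(1,\eta_{m,k})$ and $\R(1,0)$, respectively.
Assumption~\ref{ass:sp} holds, and the iteration decouples into the
planes. We choose $\la^0=0$ and let $u^0$ have the components
$(2^{-m}N_m^{-1/2},0)$, so that $\|u^0\|^2=\sum_m4^{-m}<\infty$. By the
Borel--Cantelli lemma we have almost surely
\[
\|u^{n_m}\|^2+\sigma^{-2}\|\la^{n_m}\|^2>4^{-m}8^m=2^m
\]
for all sufficiently large~$m$.

(ii) We have $V>0$. For $\omega_k\in[1,2]$ the independent events
$\{\exp(\Gamma_k)>8^m\}$ have probabilities with a positive lower bound that does not
depend on $k$ and~$N$. As before we find $N_m$, $n_m$ and $\eta_{m,k}$ with
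\[
\Prob\Bigl(\max_{k\le N_m}|z_{n_m}(\eta_{m,k})|^2>8^m\Bigr)>1-2^{-m},
\]
and we define $F$ and $G$ in the same way. Given a realization, let $k(m)$ be a
maximizing index. We choose $\la^0=0$ and let $u^0$ have the component $(2^{-m},0)$
in the plane $(m,k(m))$ and zero components otherwise. The Borel--Cantelli lemma gives
the same lower bound as in~(i).
\end{proof}

Part~(ii) shows that the exceptional null set in Theorem~\ref{thm:conv} must depend
on the data. Part~(i) leads to the following characterization. Its hypothesis
$M^+=M^-$ holds whenever $\log\tau_j$ is symmetrically distributed about its mean,
which then equals $\log\sigma$.

\begin{corollary}[Characterization]\label{cor:iff}
Let the step sizes be independent and identically distributed in $T$ with $M^+=M^-$.
The following statements are equivalent, where {\rm(b)--(d)} are required for all
problems satisfying Assumption~\ref{ass:sp} and all initial values.
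\begin{enumerate}
\item[(a)] We have $\E[\tau_1^2]\le2\sigma^2$.
\item[(b)] The sequence $(Bu^j,\la^j)$ converges weakly almost surely.
\item[(c)] The sequence $(Bu^j,\la^j)$ is bounded with positive probability.
\item[(d)] The sequence $(Bu^j,\la^j)$ is bounded in mean square.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:conv}, (a) implies (b) and~(d), and (b) implies~(c). If (a)
fails, then $M^\pm>2$. In this case (c) fails by Theorem~\ref{thm:div}(i) and (d)
fails by~\eqref{eq:mean square}.
\end{proof}

\begin{examples}
Let $\kappa=\thi/\tlo>1$. In both examples $\sigma=(\tlo\,\thi)^{1/2}$.\\
(1) If a fair coin selects $\tlo$ or $\thi$, then $M=(\kappa+\kappa^{-1})/2$. The
method converges almost surely for all problems if and only if
$\kappa\le2+\sqrt3$.\\
(2) If $\log\tau_j$ is uniformly distributed in $[\log\tlo,\log\thi]$, then
$M=(\kappa-\kappa^{-1})/(2\log\kappa)$. The method converges almost surely for all
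problems if and only if $\kappa\le\kappa_*$, where $\kappa_*\approx8.82$ is the root
of $\kappa-\kappa^{-1}=4\log\kappa$ in $(1,\infty)$.
\end{examples}

\section{Conclusion}\label{sec:conclusion}

We summarize the results and their limitations.
\begin{itemize}
\item The energy estimate, termination and convergence of the ADMM do not require the
step sizes to settle. It suffices that the effective step sizes have summable
increments and that $M_j\le2$.
\item For independent, identically distributed step sizes, $\max\{M^+,M^-\}\le2$ is
sufficient and $M^++M^-\le4$ is necessary for almost sure convergence on all problems.
The conditions coincide if $M^+=M^-$. We have not determined the threshold for
$M^+\ne M^-$.
\item For $M^+=M^->2$, boundedness in mean square fails already in the plane. The
example of almost sure divergence is infinite-dimensional, and the threshold for almost
sure convergence may be larger in finite dimensions.
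\item For random step sizes our sublinear rates concern the stopping index, the
smallest residual and the averages. We do not know whether the last-iterate bound
$R_J^2=\cO(1/J)$ of~\cite[Cor.~3.12]{bm:17} persists in expectation.
\end{itemize}

\appendix

\section{A limit theorem for two lines}\label{apdx:clt}

The following argument is the phase averaging that Pastur and Figotin~\cite{pf:92} use
for random transfer matrices. Related scaling limits are studied by Kritchevski,
Valk\'o and Vir\'ag in~\cite{kvv:12}. We need the martingale central limit theorem in
the following form, cf.~\cite[Cor.~3.1]{hh:80}. Let $(d_{n,j})_{j\le n}$ be adapted with
$\E_{j-1}[d_{n,j}]=0$ and $|d_{n,j}|\le Cn^{-1/2}$ for a constant~$C$. If
$\sum_j\E_{j-1}[d_{n,j}^2]$ converges in probability to a constant~$v$, then
$\sum_jd_{n,j}$ converges in distribution to a centered normal variable with
variance~$v$.

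\begin{lemma}\label{lemma:clt}
In the setting of Section~\ref{sec:sharp}, let $\omega_1,\dots,\omega_N>0$ be distinct,
and let $z_{j,k}$ solve~\eqref{eq:lines} with $\eta=\omega_k/\sqrt n$ and $z_{0,k}=1$.
As $n\to\infty$, the variables $\log|z_{n,k}|^2$, $k=1,\dots,N$, converge jointly in
distribution to independent normal variables with means $(V-1)\omega_k^2$ and
variances $2V\omega_k^2$.
\end{lemma}

\begin{proof}
The variables $\xi_j$ and $\zeta_j$ are bounded, and all $\cO$-terms below are uniform
in $j$ and in the realization. For large $n$ the quotients $z_{j,k}/z_{j-1,k}$ are close
to~$1$. With $\chi_{j,k}=\overline z_{j,k}/z_{j,k}$ and
$a_{j,k}=\xi_j+\zeta_j\chi_{j-1,k}$, Taylor's formula gives
\begin{equation}\label{eq:log}
\log\frac{z_{j,k}}{z_{j-1,k}}=-\frac{i\omega_k}{\sqrt n}\,a_{j,k}
+\frac{\omega_k^2}{n}\Bigl(\frac{a_{j,k}^2}{2}-1\Bigr)+\cO(n^{-3/2}).
\end{equation}
Taking imaginary parts we find that
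\[
\chi_{j,k}=\chi_{j-1,k}\bigl(1+2i\omega_kn^{-1/2}\re a_{j,k}+\cO(n^{-1})\bigr),
\]
where $\E_{j-1}[\re a_{j,k}]=\E[\xi_1]>0$.

Let $\Xi_j$ be one of the sequences $\chi_{j,k}$, $\chi_{j,k}\chi_{j,l}$ or, for
$k\ne l$, $\chi_{j,k}\overline\chi_{j,l}$. Then $|\Xi_j|=1$,
$\Delta\Xi_j=\cO(n^{-1/2})$ and
\[
\E_{j-1}[\Delta\Xi_j]=2i\,\omega\,\E[\xi_1]\,n^{-1/2}\,\Xi_{j-1}+\cO(n^{-1}),
\]
where $\omega$ equals $\omega_k$, $\omega_k+\omega_l$ or $\omega_k-\omega_l$,
respectively, and is not zero. The sum of the $\Delta\Xi_j$ over $j\le n$ is bounded
by~$2$. The sum of the martingale differences $\Delta\Xi_j-\E_{j-1}[\Delta\Xi_j]$ is
bounded in mean square by orthogonality. Hence $n^{-1/2}\sum_j\Xi_{j-1}$ is bounded in
mean square, and
\begin{equation}\label{eq:phases}
\frac1n\sum_{j=1}^n\Xi_{j-1}\to0\quad\text{in probability}.
\end{equation}

Next, we have
\[
\E_{j-1}[a_{j,k}^2]=1+V+2\E[\xi_1\zeta_1]\chi_{j-1,k}+V\chi_{j-1,k}^2,
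\]
and the average of the bounded martingale differences $a_{j,k}^2-\E_{j-1}[a_{j,k}^2]$
tends to zero in mean square. By~\eqref{eq:phases} it follows that
$n^{-1}\sum_ja_{j,k}^2\to1+V$ in probability. Summing the real parts
of~\eqref{eq:log} thus shows that
\[
\log|z_{n,k}|^2-\frac{2\omega_k}{\sqrt n}\sum_{j=1}^n\zeta_j\im\chi_{j-1,k}
\to(V-1)\omega_k^2\quad\text{in probability}.
\]
The subtracted terms are sums of martingale differences of size $\cO(n^{-1/2})$. Since
$2\im a\,\im b=\re(a\overline b-ab)$, their conditional covariances for the indices $k$
and $l$ add up to
\[
\frac{2V\omega_k\omega_l}{n}\sum_{j=1}^n
\re\bigl(\chi_{j-1,k}\overline\chi_{j-1,l}-\chi_{j-1,k}\chi_{j-1,l}\bigr).
\]
By~\eqref{eq:phases} this converges in probability to $2V\omega_k^2$ if $k=l$ and to
zero otherwise. We apply the martingale central limit theorem to all linear combinations
of these $N$ sums and conclude with the Cram\'er--Wold theorem.
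\end{proof}

\end{document}
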